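\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{{\mathbb R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Preprocessed extraction for accurate SVD computation of submatrices of nonnegative bidiagonal products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The singular values of a submatrix of a nonnegative bidiagonal product can be computed to high relative accuracy, but the available methods process the whole product for each submatrix, however small. We show that this work can be done once for all submatrices. Let an $n\times n$ product of arbitrary rank be given by its bidiagonal representation, and fix $\delta>0$. After a preprocessing of $O(n^{3+\delta})$ operations, a bidiagonal product form and the singular values of any submatrix with at most $k$ rows and $k$ columns are obtained in $O(k^{3+\delta})$ operations, independently of $n$. A simpler variant needs $O(n^3)$ preprocessing operations, $O(n^2\log^3n)$ storage and $O(k^5)$ operations per submatrix. Barring overflow and underflow, zero singular values are returned exactly. To first order, the relative errors of the others are bounded by the unit roundoff times a polynomial in $n$ and $k$, whose degree grows as $\delta$ decreases.
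\end{abstract}

\section{Introduction}\label{sec1}

The singular value decomposition (SVD) of submatrices is needed when rows and columns are to be selected from a matrix, as in the choice of interpolation nodes or of pivots for a low-rank approximation. Such a search examines many small submatrices of one large matrix. For totally nonnegative (TN) matrices, whose minors are all nonnegative, the submatrices are often so ill conditioned that their rounded entries do not determine the small singular values. The remedy \cite{Ko05,Ko07} is to work with the factors of a nonnegative bidiagonal product
\begin{equation}\label{prod}
A=B_1B_2\cdots B_K .
\end{equation}

Koev \cite{Ko07} showed how to delete a row from the bidiagonal decomposition of a full-rank TN matrix without subtraction, and treated singular square matrices in \cite{Ko19}. Huang and Xue \cite{HX} allow rectangular and rank-deficient factors. They extract the representation of an arbitrary submatrix and deflate its zero singular values exactly. For a $k\times k$ submatrix of an $n\times n$ matrix, deleting rows and columns one at a time costs $O(n^3)$ operations. This is also the cost listed for an arbitrary minor of a TN matrix in \cite[Table 1]{DDHK}, and the cost of the subtraction-free evaluation of a flag minor in \cite{FGK}. Applying the SVD algorithm of \cite{HX} directly to the product form of the submatrix lowers the cost to $O(kn^2)$. No method that starts from the representation can use fewer than a constant times $n^2$ operations, since the single entry $a_{nn}$ depends on all its parameters.

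This paper asks whether that work can be shared. \emph{Can $A$ be preprocessed, at about the cost of one SVD of $A$, so that the accurate SVD of every submatrix costs about as much as if the representation of that submatrix were given?} There are exponentially many submatrices, so their representations cannot simply be stored.

We answer the question affirmatively, up to an arbitrarily small loss in the exponent. Let $A\in\R^{n\times n}$ be given by its representation, and let $\mu$ be the unit roundoff. For submatrices with at most $k$ rows and $k$ columns, Theorem \ref{main} gives the following bounds.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
method & preprocessing & per submatrix & relative error\\
\hline
Huang and Xue \cite{HX} & none & $O(kn^2)$ & $O(kn^2\mu)$\\
gluing & $O(n^3)$ & $O(k^5)$ & $O(k^4n^4\mu)$\\
recursive, fixed $d\ge1$ & $O(n^{3+2/d})$ & $O(k^{3+2/d})$ & $O(k^{4d+4}n^4\mu)$\\
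\hline
\end{tabular}
\end{center}
One preprocessing serves all $k$, the rank is arbitrary, and zero singular values are exact. The error bounds assume that no overflow or underflow occurs and that the bounds themselves are small. They are larger than the bound of \cite{HX}, but they are likewise independent of the data.

A two-column matrix shows the difficulty. Let the rows be $(1,x_i)$, with given gaps $\gamma_i=x_{i+1}-x_i\ge0$. The minor in rows $i<j$ is $\gamma_i+\dots+\gamma_{j-1}$. Summing is slow, and subtracting stored values of $x_i$ and $x_j$ is inaccurate. If we store the sums from each index to the midpoints of the dyadic intervals containing it, however, then every minor takes at most one addition. This is the classical solution of the range sum problem in a semigroup \cite{Yao,AS}. General minors are not range sums, and we proceed as follows.
\begin{itemize}
\item First, we describe a totally positive matrix by its initial minors. Two submatrices that share enough rows are then joined by copying numbers.
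\item Second, we store the submatrices formed by two row blocks and two column blocks. Any $k\times k$ submatrix is obtained by joining $O(k^2)$ stored pieces of order $O(k)$ and deleting the unwanted rows and columns.
\item Further, we use only $O(b^2)$ pieces, each with about $k/b$ additional rows and columns. After a cyclic reordering, these additions affect few minors, which are supplied by $O(b^3)$ extractions of order $O(k/b)$. This recursion has nearly cubic cost.
\item Finally, we treat zero parameters as infinitesimals, carry only leading terms, and convert the result to a real nonnegative bidiagonal product.
\end{itemize}

Several ingredients are known. The use of consecutive rows goes back to Fekete \cite{Fe}, and the parametrization by initial minors is found in \cite{GP,FZ}. The grid weights in the appendix are those of \cite{NY}. The cyclic symmetry is that of the positive Grassmannian \cite{Po}; see \cite{Fr} for the cyclic shift as a subtraction-free map and \cite{FGK} for algorithms built from Pl\"ucker relations. Infinitesimal weights are used in a similar way in \cite{Pr}. Our contribution is the gluing and recursive schemes and their analysis. We know of no earlier accurate method for arbitrary submatrices or minors whose cost, after polynomial preprocessing, is independent of $n$.

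Section \ref{sec2} introduces the coordinates and two basic lemmas, which are proved in the appendix. Sections \ref{sec3} and \ref{sec4} develop the two methods for totally positive (TP) matrices, whose minors are all positive. Section \ref{sec5} passes to arbitrary rank and proves the main theorem.

We write $A[I|J]$ for the submatrix with rows $I$ and columns $J$, and $[a,c]$ for an interval of integers. The relation $I<J$ means that every element of $I$ precedes every element of $J$. Each floating-point operation returns the exact result times $e^\theta$ with $|\theta|\le\mu$, and overflow and underflow are excluded. A computed positive number $\hat x$ has \emph{error} $\eta$ if $|\log(\hat x/x)|\le\eta$. Memory accesses and operations on integers of $O(\log n)$ bits have unit cost.

\section{Bidiagonal representations and charts}\label{sec2}

\subsection{Initial minors}

The \emph{representation} of $A\in\R^{n\times m}$ in \cite{HX} consists of nonnegative pairs $\{\bar g_{ij},g_{ij}\}$ such that
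\begin{equation}\label{rep}
A=L_{n-1}\cdots L_1DU_1\cdots U_{m-1}.
\end{equation}
Here $D={\rm diag}(g_{ii})\in\R^{n\times m}$. The factor $L_l$ is the identity except for its $(i,i)$ and $(i+1,i)$ entries $\bar g_{i+1,i+1-l}$ and $g_{i+1,i+1-l}$, where $l\le i\le\min\{n-1,m+l-1\}$. The factors $U_l$ are defined by transposition. By \cite[Section 3]{HX}, a product (\ref{prod}) with $M$ nontrivial element pairs is brought to this form in $O(M\min\{n,m\})$ subtraction-free operations, and zero rows or columns are appended by adding pairs $\{1,0\}$. We therefore take as input the representation of an $n\times n$ matrix, where $n\ge4$ is a power of two. By the Cauchy--Binet formula, each minor is a polynomial in the elements with nonnegative coefficients and of degree at most one in each.

The \emph{initial minor} $\tau_{ij}$ of a matrix is the determinant of its largest contiguous square submatrix with lower right corner $(i,j)$. Put $\tau_{i0}=\tau_{0j}=\tau_0$, where $\tau_0=1$. A matrix is TP if and only if it has a representation with all $\bar g_{ij}=1$ and all $g_{ij}>0$, and then \cite{GP,Ko07}
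\begin{equation}\label{conv}
\frac{\tau_{ij}}{\tau_{i-1,j-1}}=
\begin{cases}
g_{jj}\,g_{j+1,j}\cdots g_{ij},& i\ge j,\\
g_{ii}\,g_{i,i+1}\cdots g_{ij},& i\le j.
\end{cases}
\end{equation}

\subsection{Configurations and their charts}

A \emph{configuration} of rank $q$ on an ordered set of $N$ elements is a positive function $\Delta$ on its $q$-subsets of the form $\Delta(S)=c\det V[S|:]$, with $c>0$ and $V\in\R^{N\times q}$. We use three standard facts \cite{Po}.
\begin{itemize}
\item[(i)] A TP matrix $Z\in\R^{p\times q}$ defines a configuration on $\bar q<\dots<\bar1<1<\dots<p$ by
\[
\Delta_Z\bigl(I\cup\{\bar j: j\notin J\}\bigr)=\det Z[I|J].
\]
To see this, place the rows $(-1)^{j-1}e_j^T$, $j=q,\dots,1$, above $Z$. Conversely, a change of basis shows that every configuration is a positive multiple of some $\Delta_Z$, once its first $q$ elements are labeled as barred.
\item[(ii)] A configuration remains one when its first element is moved to the last place; the corresponding row of $V$ is multiplied by $(-1)^{q-1}$. We may thus regard the elements as lying on a circle.
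\item[(iii)] Let $X$ and $P$ be disjoint, with $|X|\le q\le|X|+|P|$. The \emph{restriction}
\[
\Delta_{X,P}(S)=\Delta(X\cup S),\qquad S\subseteq P,\quad |S|=q-|X|,
\]
is a configuration on $P$. Indeed, by (ii) it suffices to remove the last element or to put the first into $X$, which amounts to dropping a row of $V$ or passing to the quotient by a row.
\end{itemize}
Submatrices are restrictions: unwanted rows are removed and unwanted columns are put into $X$.

Cutting the circle gives a linear order. The \emph{chart} for this cut is the list of the values $\Delta(S)$ for which $S$ is the union of an initial segment and an interval. For the order in (i), these values are the initial minors $\tau_{ij}$ and the constant $\tau_0$, and we call them the \emph{standard chart} of $Z$. We allow $\Delta_Z$ to carry a positive factor $\tau_0\ne1$, which is then shared by all submatrices of $Z$. Notice that the trace of a chart set on any subset is again the union of an initial segment and an interval.

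\begin{lemma}\label{l1}
For a given cut, every list of positive numbers is the chart of exactly one configuration. If each chart value has error $\eta$, then every value of that configuration has error at most $(8m^2+1)\eta$, where $m=\min\{q,N-q\}$.
\end{lemma}

A computed chart has \emph{entrywise error} $\eta$ if each of its values has error $\eta$. It has \emph{global error} $\eta$ if all values of the configuration that it defines have error $\eta$. The following operation does not amplify global errors.

\begin{lemma}\label{l2}
Let $0<q<N$. From a chart of $\Delta$ with global error $\eta$, any chart of any restriction of $\Delta$ is computed in $O(Nq(N-q))$ subtraction-free operations, with global error $\eta+O(N^4\mu)$.
\end{lemma}

Suppose that all elements in (\ref{rep}) are positive. Moving the diagonal parts of the factors into $D$ takes $O(n^2)$ multiplications and divisions. It gives a representation with $\bar g_{ij}=1$ whose $n^2$ elements have errors $O(n\mu)$, so that $A$ is TP and its minors change by $O(n^3\mu)$. Evaluating (\ref{conv}) adds entrywise errors $O(n^2\mu)$. By Lemma \ref{l1}, we obtain the standard chart of $A$ with global error $O(n^4\mu)$. This chart is the input of Sections \ref{sec3} and \ref{sec4}.

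\section{The gluing method for arbitrary submatrices}\label{sec3}

\subsection{Joining overlapping pieces}

We call index sets $R_1,\dots,R_s$ a \emph{chain with overlap $h$} if
\[
R_\nu=F_{\nu-1}\cup G_\nu\cup F_\nu,\qquad F_0<G_1<F_1<\dots<G_s<F_s,
\]
and $|F_\nu|\ge h$ for $0<\nu<s$. The indices need not be consecutive, and the $G_\nu$ may be empty.

\begin{lemma}\label{l3}
Let $Z$ be TP. Let $(R_\nu)$ be a chain of row sets with overlap $q$, and $(C_\lambda)$ a chain of column sets with overlap $k$, each with at most $s$ members. Assume that $|C_\lambda|\le q=O(k)$ and $|R_\nu|=O(k)$, and that the standard charts of all $Z[R_\nu|C_\lambda]$ are known with entrywise error $\eta$. Let $I\subseteq\bigcup R_\nu$ and $J\subseteq\bigcup C_\lambda$ have at most $k$ elements. Then the standard chart of $Z[I|J]$ is computed in $O(s^2k^3)$ subtraction-free operations, with global error $O(k^4\eta+sk^8\mu)$.
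\end{lemma}

\begin{proof}
Fix $\lambda$ and consider the tall matrix $Z[\bigcup R_\nu|C_\lambda]$. An initial minor $\tau_{ij}$ with $i\ge j$ uses the first $j$ columns and $j\le q$ consecutive rows of this matrix. These rows lie in one $R_\nu$, so $\tau_{ij}$ is an initial minor of $Z[R_\nu|C_\lambda]$. An initial minor with $i<j$ is one of $Z[R_1|C_\lambda]$. Hence the chart of the tall matrix is obtained by copying. Its global error is $O(k^2\eta)$ by Lemma \ref{l1}, since there are at most $q$ columns.

We now delete the rows outside $I$ in $s$ steps. Before step $\nu$, all remaining rows preceding $F_{\nu-1}$ belong to $I$. The rows up to the end of $F_\nu$ therefore form a matrix of order $O(k)$, whose chart is the top part of the current array. Apply Lemma \ref{l2} to this part to delete $(F_{\nu-1}\cup G_\nu)\setminus I$, and also $F_s\setminus I$ if $\nu=s$. An initial minor whose corner lies below $F_\nu$ uses no row preceding $F_\nu$, either before or after the deletion, because $|F_\nu|\ge q$. So the rest of the array needs no change.

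The step costs $O(k^3)$ operations. Relative to the exact submatrix of the matrix defined by the previous array, it commits entrywise errors $O(k^4\mu)$, and hence a global error $O(k^6\mu)$. These global errors add. We obtain the chart of $Z[I|C_\lambda]$ in $O(sk^3)$ operations with global error $O(k^2\eta+sk^6\mu)$.

Do this for all $\lambda$. Transposition only transposes the array of initial minors, and the column chain has overlap $k\ge|I|$. One more application of the same procedure, to the matrices $Z[I|C_\lambda]^T$, gives the result.
\end{proof}

\subsection{A table of pieces}\label{sec3.2}

For a power of two $h$, a \emph{dyadic block} of length $h$ is an interval $[uh+1,(u+1)h]\subseteq[1,n]$. For $h\le n/2$, let $\mathcal F_h$ consist of the unions $U\cup V$ of two distinct dyadic blocks of length $h$ such that, for some longer dyadic block $Q$, we have $U\subset Q$ and $V$ ends at the midpoint of $Q$. Then $\mathcal F_{n/2}=\{[1,n]\}$, and the following hold.
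\begin{itemize}
\item[(a)] $|\mathcal F_h|\le(n/h)\log_2(n/h)$, since a member is determined by $U$ and the length of $Q$.
\item[(b)] For $h\le n/4$, each member of $\mathcal F_h$ lies in a member of $\mathcal F_{2h}$. If $U$ and $V$ lie in one block of length $2h$, take the block of length $4h$ containing it. Otherwise take the two blocks of length $2h$ containing $U$ and $V$.
\item[(c)] For blocks $U<U'$ of length $h$, either $U\cup U'\in\mathcal F_h$, or there is a block $V$ between them with $U\cup V$ and $V\cup U'$ in $\mathcal F_h$. Take for $Q$ the smallest dyadic block containing both.
\end{itemize}

The table consists of the standard charts of $A$ and of
\begin{equation}\label{table}
A[R|C],\qquad R\in\mathcal F_{2h},\quad C\in\mathcal F_h,\quad h=n/4,\,n/8,\,\dots,\,1 .
\end{equation}

\begin{proposition}\label{p1}
For TP $A$, the table is computed in $O(n^3)$ subtraction-free operations and holds $O(n^2\log^3n)$ numbers. For $|I|,|J|\le k$, it yields the standard chart of $A[I|J]$ in $O(k^5)$ subtraction-free operations, with global error $O(k^4n^4\mu)$.
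\end{proposition}

\begin{proof}
By (b), each matrix (\ref{table}) is a submatrix of one with parameter $2h$, or of $A$ if $h=n/4$. Lemma \ref{l2} computes it in $O(h^3)$ operations and adds $O(h^4\mu)$ to the global error. Thus all global errors are $O(n^4\mu)$. By (a), the cost and the storage are of the orders
\[
\sum_h n^2h\log^2(n/h)=O(n^3)\quad\text{and}\quad\sum_h n^2\log^2(n/h)=O(n^2\log^3n).
\]
We also tabulate the blocks $V$ in (c), which takes $O(n^2)$ space.

Let $h$ be the least power of two with $h\ge k$. If $h>n/4$ or $k^5\ge n^3$, apply Lemma \ref{l2} to $A$. Otherwise, list the first and last blocks of length $2h$ and those that meet $I$, and insert blocks between neighbors according to (c). This gives a chain of $O(k)$ members of $\mathcal F_{2h}$ that covers $I$ and has overlap $2h$. In the same way, $O(k)$ members of $\mathcal F_h$ cover $J$ with overlap $h$. Lemma \ref{l3} applies with $q=2h$ and $s=O(k)$. The global error is $O(k^4n^4\mu+k^9\mu)$, and $k^5<n^3$.
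\end{proof}

\section{The recursive method of nearly cubic cost}\label{sec4}

The cost $k^5$ comes from using $k^2$ pieces. We now use shorter chains, whose members contain rows and columns of the requested submatrix between their two blocks. Such pieces cannot all be stored, so they are assembled recursively.

Fix $d\ge1$; implied constants in this section may depend on $d$. We build one structure for each power of two $k\le n$. Put
\[
b=\lceil k^{1/d}\rceil,\qquad \beta=\lceil n^{1/(4d^2)}\rceil,\qquad k_0=k,\qquad n_0=n,
\]
\[
t_j=\lceil k_j/b\rceil,\qquad k_{j+1}=9t_j,\qquad n_{j+1}=n_j/b+8t_j\qquad(0\le j<d-1),
\]
and $t_{d-1}=0$. Since $k\le b^d\le2^dk$, induction gives
\begin{equation}\label{sizes}
k_j=O(k/b^j),\qquad n_j=O(n/b^j),\qquad k_j/(t_j+1)=O(b)\qquad(0\le j<d).
\end{equation}

A structure of \emph{level} $j$ belongs to a TP matrix $Z$ with at most $n_j$ rows and $n_j$ columns, whose configuration is a restriction of $\Delta_A$. It returns the standard chart of $Z[I|J]$ whenever $|I|,|J|\le k_j$. At level $0$ we take $Z=A$. If $I$ or $J$ is empty, the answer is the stored constant $\tau_0$. Nothing else is stored when $Z$ has no rows or no columns.

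\subsection{The stored data}\label{sec4.1}

Write $t=t_j$. Divide the rows of $Z$ into consecutive blocks $F_0,\dots,F_\ell$ of $3k_j$ rows, the last possibly shorter. If there is only one block, append an empty one, so that $1\le\ell\le n$. A \emph{span} is an interval $\pi=[u,v]\subseteq[0,\ell]$ with $u<v$. Its \emph{ends} are the rows $\partial\pi=F_u\cup F_v$, and its \emph{interior} $\pi^\circ$ consists of the rows between them. It is \emph{short} if $|\pi^\circ|\le n_j/b$.

The spans $[x\beta^i,(x+1)\beta^i]\cap[0,\ell]$, $0\le i\le4d^2$, are the nodes of a tree with root $[0,\ell]$, in which each node has at most $\beta$ children. A \emph{canonical span} is a union of consecutive children of a node, called its \emph{parent}. All nodes are canonical, the root being its own parent. Every span is a concatenation of at most $8d^2$ canonical spans, because the maximal nodes inside it form at most two runs of siblings at each depth.

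Treat the columns in the same way, with blocks of $k_j$ columns. For each canonical row span $\pi$ and column span $\rho$, compute and store the standard charts of
\[
Z_{\pi\rho}=Z[\partial\pi\cup\pi^\circ\,|\,\partial\rho\cup\rho^\circ]\qquad\text{and}\qquad W_0=Z[\partial\pi|\partial\rho].
\]
Here $Z_{\pi\rho}$ is obtained by Lemma \ref{l2} from the matrix of the two parents, starting at the roots, and $W_0$ is obtained from $Z_{\pi\rho}$.

If $j<d-1$ and both spans are short, we attach $O(b)$ structures of level $j+1$ as follows. Let $E$ be the circle of elements of $W_0$, and let $q_0=|\partial\rho|$ be the number of its barred elements. Then $|E|\le8k_j$. Call an arc of $E$ \emph{relevant} if its length lies in $[q_0-t,q_0+t]$; the empty set and $E$ count as arcs. Divide the possible starting points into at most $8b$ runs of at most $t$ consecutive points. Each run defines a \emph{class} of relevant arcs.

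For one class, let $X$ be the intersection of its arcs and $X\cup P$ their union, with $P\cap X=\emptyset$. The starting point varies over at most $t$ positions and the end point over at most $3t$, so $|P|\le4t$. The class contains an arc of length $q_0$, so $|X|\le q_0\le|X|+|P|$. If $P$ has $p_0$ barred elements, it follows that
\[
|X|+p_0-q_0=\#\{\text{unbarred in }X\}-\#\{\text{barred in }E\setminus(X\cup P)\}
\]
has absolute value at most $4t$. If this number is positive, move that many unbarred elements from $X$ to $P$. If it is negative, add the corresponding number of barred elements of $E\setminus(X\cup P)$ to $P$. Afterwards $|X|+p_0=q_0$, and
\begin{equation}\label{class}
|P|\le8t,\qquad X\subseteq S\subseteq X\cup P\quad\text{for every arc $S$ of the class}.
\end{equation}

Restrict the configuration of $Z_{\pi\rho}$ by fixing $X$ and keeping the elements $P\cup\pi^\circ\cup\overline{\rho^\circ}$. The rank of this restriction is $p_0+|\rho^\circ|$, which is the number of its barred elements. By (i), it is the configuration of a TP matrix $Y$, whose dimensions are at most $n_j/b+8t=n_{j+1}$. Compute the standard chart of $Y$ by Lemma \ref{l2}, and build a structure of level $j+1$ for it. None of these data depend on the submatrix that will be requested.

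\subsection{The extraction}\label{sec4.2}

Let $|I|,|J|\le k_j$. Steps 2 and 3 below are carried out for every pair of spans chosen in Step 1.

\begin{itemize}
\item[Step 1.] Mark the first and last row blocks, the blocks containing every $(t+1)$th element of $I$, and those containing every $\lceil n_j/b\rceil$th row of $Z$. Split the span between each two successive marks into canonical spans. By (\ref{sizes}), this gives $O(b)$ short canonical spans $\pi$, each with $|I\cap\pi^\circ|\le t$. The sets $\partial\pi\cup(I\cap\pi^\circ)$ form a chain with overlap $3k_j$ that covers $I$. In the same way we obtain a chain with overlap $k_j$ that covers $J$, whose members have at most $3k_j$ columns.

For chosen spans $\pi,\rho$, put $G=I\cap\pi^\circ$ and $H=J\cap\rho^\circ$, and let
\[
W_1=Z[\partial\pi\,|\,\partial\rho\cup H],\qquad W=Z[\partial\pi\cup G\,|\,\partial\rho\cup H].
\]
At level $d-1$ we have $t=0$, so $W=W_0$ is stored and Steps 2 and 3 are skipped.

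\item[Step 2.] Cut the circle of $W_1$ so that the arc $\bar H$ comes first, and let $S$ be a set of this chart. If $\bar H\subseteq S$, then its value is $\Delta_{W_0}(S\setminus\bar H)$. All such values belong to one chart of $W_0$, which Lemma \ref{l2} supplies.

Otherwise the initial segment of $S$ lies inside $\bar H$, so $S\cap E$ is an arc. Its length is $q_0+|\bar H\setminus S|$, and it is therefore relevant. Let $X,P,Y$ belong to its class. Ask the structure of $Y$ for the submatrix on the elements $P\cup\bar H$. The answer is the standard chart of $(\Delta_{W_1})_{X,P\cup\bar H}$. By (\ref{class}), $S$ is the union of $X$ and the trace of $S$ on $P\cup\bar H$. This trace is a chart set for the induced cut. Hence one request and one application of Lemma \ref{l2} supply all the required values of this class.

\item[Step 3.] Cut the circle of $W$ so that the arc $G$ comes last, and let $S$ be a set of this chart. If $S\cap G=\emptyset$, then its value belongs to the corresponding chart of $W_1$, which is obtained from Step 2 by Lemma \ref{l2}.

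Otherwise the initial segment or the interval of $S$ reaches $G$. Then $S\cap E$ is the union of an initial and a final segment of $E$, and is again an arc. Its length is $q_0+|\bar H\setminus S|-|S\cap G|$, so it is relevant. As in Step 2, one request to $Y$, now for the elements $P\cup G\cup\bar H$, and one application of Lemma \ref{l2} supply the values of its class. Finally, Lemma \ref{l2} converts the completed chart into the standard chart of $W$.

\item[Step 4.] Apply Lemma \ref{l3} to the $O(b^2)$ pieces $W$.
\end{itemize}
Every request in Steps 2 and 3 has at most $9t=k_{j+1}$ rows and as many columns, as required.

\subsection{Cost and error}

\begin{proposition}\label{p2}
Let $A$ be TP and $d$ be fixed. The structures for all $k$ are built in $O(n^{3+2/d})$ subtraction-free operations. For $|I|,|J|\le k$, they yield the standard chart of $A[I|J]$ in $O(k^{3+2/d})$ subtraction-free operations, with global error $O(k^{4d+4}n^4\mu)$.
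\end{proposition}

\begin{proof}
Rounding $k$ up to a power of two changes only the constants.

\emph{Preprocessing.} Let $Z$ be a $p\times q$ matrix of level $j$. For a pair of canonical spans, let $p'\times q'$ be the size of the matrix of their parents. The nodes of one depth cover each row at most twice, and each node is the parent of at most $\beta^2$ canonical spans. The sum of $p'q'$ over all pairs is therefore $O(\beta^4pq)$. Each pair needs $O(b)$ applications of Lemma \ref{l2}, of cost $O(n_jp'q')$ each. Thus $Z$ costs $O(b\beta^4n_jpq)$ operations, and its matrices $Y$ have $O(b\beta^4pq)$ entries in total.

By induction, the matrices of level $j$ have $O((b\beta^4)^jn^2)$ entries altogether. By (\ref{sizes}), level $j$ costs
\[
O\bigl((b\beta^4)^{j+1}n^2\cdot n/b^j\bigr)=O(b\beta^{4d}n^3)=O(k^{1/d}n^{3+1/d}).
\]
Summing over $j<d$ and over the powers of two $k\le n$ gives $O(n^{3+2/d})$.

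\emph{Extraction.} Let $T_j$ be the cost of a request at level $j$, with $T_d=0$. Each of the $O(b^2)$ pieces needs $O(b)$ requests of the next level. It also needs $O(1)$ applications of Lemma \ref{l2} of size $O(k_j)$, and $O(b)$ of size $O(k_{j+1})$. Together with Step 4 and (\ref{sizes}), this gives
\[
T_j\le O(b^3)\,T_{j+1}+O\bigl(b^2(k/b^j)^3\bigr).
\]
Hence $T_0=O(b^2k^3)=O(k^{3+2/d})$.

\emph{Error.} Every stored chart results from that of $A$ by a bounded number of applications of Lemma \ref{l2}, so its global error is $O(n^4\mu)$. Let $\eta_j$ bound the global error of an answer at level $j$, with $\eta_d=0$, and put $\xi=\eta_{j+1}+n^4\mu$. The values collected in Step 2 have errors $O(\xi)$. By Lemma \ref{l1}, the chart of $W_1$ has global error $O(k_j^2\xi)$, and then that of $W$ has global error $O(k_j^4\xi)$. Lemma \ref{l3} and $b\le n$ give
\[
\eta_j=O(k_j^8\xi+bk_j^8\mu)=O\bigl(k_j^8(\eta_{j+1}+n^4\mu)\bigr).
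\]
Since $k_j=O(k^{1-j/d})$ and $\sum_{j<d}(1-j/d)=(d+1)/2$, we conclude that $\eta_0=O(k^{4d+4}n^4\mu)$.
\end{proof}

\section{Exact deflation and the SVD algorithm}\label{sec5}

\subsection{Products of arbitrary rank}\label{sec5.1}

Replace each zero element of the representation by a symbol $\varepsilon$. The resulting matrix $A_\varepsilon$ is TP for every $\varepsilon>0$ and tends to $A$ as $\varepsilon\to0$. We never choose a value for $\varepsilon$. Instead, we run the preceding algorithms on monomials $c\varepsilon^v$, stored as a floating-point number $c>0$ and an integer $v$. Products and quotients are formed as usual, and sums keep their leading term:
\begin{equation}\label{mono}
c\varepsilon^v\oplus c'\varepsilon^{v'}=
\begin{cases}
c\varepsilon^v,& v<v',\\
(c+c')\varepsilon^v,& v=v',\\
c'\varepsilon^{v'},& v>v'.
\end{cases}
\end{equation}
Only the coefficients are rounded. Every chart value is a minor of $A_\varepsilon$, so the exponents are $O(n^2)$ and each operation has unit cost.

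Solving (\ref{conv}) for the $g_{ij}$ turns the extracted chart into a product $B_1\cdots B_s$ of $s<2k$ bidiagonal factors with monomial entries. Some exponents may be negative, so we cannot simply set $\varepsilon=0$. We use shortest path potentials. Let $v_\nu(i,j)$ be the exponent of the $(i,j)$ entry of $B_\nu$, or $+\infty$ for a zero entry, and compute
\begin{equation}\label{pot}
\phi_0(i)=0,\qquad \phi_\nu(j)=\min_i\{\phi_{\nu-1}(i)+v_\nu(i,j)\}.
\end{equation}
Let $\hat B_\nu$ keep the coefficients of the entries that attain a finite minimum in (\ref{pot}), and have zeros elsewhere. In $\hat B_s$, also set to zero the columns with $\phi_s(j)>0$. This takes $O(k^2)$ operations and involves no rounding.

\begin{lemma}\label{l4}
If the ordinary matrix product $B_1\cdots B_s$ is bounded as $\varepsilon\to0$, then it tends to $\hat B_1\cdots\hat B_s$.
\end{lemma}

\begin{proof}
An entry of the product is a sum of positive monomials, one for each index path $i_0,\dots,i_s$ through nonzero entries. Boundedness forces every path to have exponent at least $0$, so $\phi_s\ge0$. The exponent of a path equals
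\[
\phi_s(i_s)+\sum_{\nu=1}^s\bigl(\phi_{\nu-1}(i_{\nu-1})+v_\nu(i_{\nu-1},i_\nu)-\phi_\nu(i_\nu)\bigr),
\]
where all terms are nonnegative. It is zero exactly when all entries of the path are kept, and these are the paths that contribute to the limit.
\end{proof}

\subsection{The overall algorithm}

In the last step we use \cite[Algorithm 3 and Theorem 1]{HX}. For an $n_0\times n_K$ nonnegative bidiagonal product with $M$ nontrivial element pairs and smallest factor dimension $r$, put $C=rM+r\max\{n_0^2,n_K^2\}$. That algorithm costs $O(C)$ operations, returns the zero singular values exactly, and computes the others with relative error $O(C\mu)$ when $C\mu$ is small. For $\hat B_1\cdots\hat B_s$ we have $C=O(k^3)$.

\begin{algorithm}
\caption{Singular values of submatrices of a preprocessed product.}\label{alg}
{\bf Input:} the representation of $A$, followed by any number of pairs $(I,J)$.\\
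{\bf Output:} a bidiagonal product form and the singular values of each $A[I|J]$.
\begin{algorithmic}[1]
\State Replace zero elements by $\varepsilon$, and use the arithmetic (\ref{mono}) up to line 5.
\State Compute the chart of $A_\varepsilon$ and the data of Section \ref{sec3.2} or Section \ref{sec4.1}.
\For{each pair $(I,J)$}
\State Extract the chart of $A_\varepsilon[I|J]$ by Proposition \ref{p1} or Proposition \ref{p2}.
\State Convert it into bidiagonal factors by (\ref{conv}).
\State Obtain the real factors of $\hat Z=\hat B_1\cdots\hat B_s$ by (\ref{pot}).
\State Compute the singular values of $\hat Z$ by \cite[Algorithm 3]{HX}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $A\in\R^{n\times n}$ be a nonnegative bidiagonal product of arbitrary rank, given by its representation, and assume that no overflow or underflow occurs. For nonempty index sets $I,J$, put $k=\max\{|I|,|J|\}$. With one preprocessing for all $I$ and $J$, Algorithm \ref{alg} has the following costs and error parameter $\eta$.
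\begin{itemize}
\item[(a)] The gluing method takes $O(n^3)$ preprocessing operations, $O(n^2\log^3n)$ storage and $O(k^5)$ operations per submatrix, with $\eta=O(k^4n^4\mu)$.
\item[(b)] For each fixed $d\ge1$, the recursive method takes $O(n^{3+2/d})$ preprocessing operations and storage, and $O(k^{3+2/d})$ operations per submatrix, with $\eta=O(k^{4d+4}n^4\mu)$. The constants depend only on $d$.
\end{itemize}
In both cases, every minor of $\hat Z$ lies between $e^{-\eta}$ and $e^{\eta}$ times the corresponding minor of $A[I|J]$. The zero singular values of $A[I|J]$ are returned exactly. If $\eta$ is sufficiently small, the nonzero ones are returned with relative error $O(\eta)$.
\end{theorem}

\begin{proof}
The costs follow from Propositions \ref{p1} and \ref{p2}, since lines 5--7 take $O(k^3)$ operations.

Up to line 5, the algorithm is a sequence of additions, multiplications and divisions that does not depend on the values of the data. Consider first positive real data. The propositions bound the global error of the extracted chart. The $g_{ij}$ obtained from (\ref{conv}) do not change when the chart is divided by its computed constant $\tau_0$, and this division at most doubles the global error. Each $g_{ij}$ takes at most three divisions, which adds $O(k^2\mu)$ to the error of any minor. So the minors of the product in line 5 have error $\eta$ of the stated order. This analysis holds for all positive data and all rounding factors $e^\theta$ with $|\theta|\le\mu$.

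Now record the rounding factors of the actual computation with monomials, taking $\theta=0$ for sums with unequal exponents. Run the same program on the real matrix $A_\varepsilon$ with these same factors. For every $\varepsilon>0$, the minors of its output have error $\eta$ relative to $A_\varepsilon[I|J]$. Since no subtraction occurs, induction over the program shows that each of its quantities, divided by the corresponding computed monomial, tends to $1$ as $\varepsilon\to0$. Minors are polynomials with nonnegative coefficients in the entries of the factors. Replacing these entries by their monomials therefore changes each minor by a factor tending to $1$.

In particular, the product of the monomial factors is bounded, and by Lemma \ref{l4} it tends to $\hat Z$. Passing to the limit proves the assertion about minors. Thus $\hat Z$ and $A[I|J]$ have the same zero minors, and hence the same rank.

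Finally, as in \cite{Ko05}, the product $\sigma_1\cdots\sigma_i$ of the largest singular values is the spectral norm of the matrix of $i\times i$ minors, and this norm is monotone on nonnegative matrices. These products for $\hat Z$ and $A[I|J]$ agree within the factor $e^{\eta}$, so the nonzero singular values agree within $e^{2\eta}$. Line 7 preserves the zeros and adds a relative error $O(k^3\mu)$.
\end{proof}

\begin{example}
We illustrate lines 5 and 6. Suppose that the extracted chart of a $3\times2$ submatrix is $\tau_0=\tau_{11}=\tau_{21}=\tau_{31}=1$, $\tau_{12}=x$, $\tau_{22}=\varepsilon$, $\tau_{32}=\gamma$. Then (\ref{conv}) gives the factors
\[
\begin{bmatrix}1&0&0\\0&1&0\\0&1&1\end{bmatrix}
\begin{bmatrix}1&0&0\\1&1&0\\0&\gamma\varepsilon^{-1}&1\end{bmatrix}
\begin{bmatrix}1&0\\0&\varepsilon\\0&0\end{bmatrix}
\begin{bmatrix}1&x\\0&1\end{bmatrix}.
\]
The only nonzero potential is $\phi_2(2)=-1$. The $(2,2)$ entry of the second factor is dropped, and we obtain
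\[
\begin{bmatrix}1&0&0\\0&1&0\\0&1&1\end{bmatrix}
\begin{bmatrix}1&0&0\\1&0&0\\0&\gamma&1\end{bmatrix}
\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}
\begin{bmatrix}1&x\\0&1\end{bmatrix}
=\begin{bmatrix}1&x\\1&x\\1&x+\gamma\end{bmatrix}.
\]
The first two rows remain exactly dependent under any rounding of the nonzero entries of the factors.
\end{example}

The dependence on $n$ can also be removed from the error in (a). If the preprocessing is run with unit roundoff $\mu/n^4$, that is, with $4\log_2n$ extra bits, and the table is then rounded to working precision, its entrywise error is $O(\mu)$. The proof of Proposition \ref{p1} then gives $\eta=O(k^9\mu)$.

All our bounds are worst-case upper bounds, and we report no numerical experiments. The constants in (b) grow quickly with $d$, so (b) is an asymptotic result, and (a) is the natural candidate for implementation. We do not know whether $O(n^3)$ preprocessing and $O(k^3)$ operations per submatrix can be attained together.

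\appendix
\section{Proofs of Lemmas \ref{l1} and \ref{l2}}

\begin{proof}[Proof of Lemma \ref{l1}]
The case $m=0$ is trivial. Otherwise put $p=N-q$. We show that every positive $p\times q$ array $(\tau_{ij})$ is the array of initial minors of exactly one TP matrix, and that errors $\eta$ in the array cause errors at most $4m^2\eta$ in all minors. The lemma then follows from (i), since dividing the chart by $\tau_0$ doubles $\eta$ and multiplying back adds $\eta$.

Give the vertex $(i,j)$ of the grid $[1,p]\times[1,q]$ the weight
\[
w_{ij}=\frac{\tau_{ij}\,\tau_{i-1,j-1}}{\tau_{i-1,j}\,\tau_{i,j-1}} .
\]
Paths take steps $(i,j)\to(i-1,j)$ and $(i,j)\to(i,j+1)$, and the weight of a path is the product of the weights of its vertices. Let $z_{ij}$ be the total weight of the paths from $(i,1)$ to $(1,j)$. By planarity and Lindstr\"om's lemma \cite{Li}, $\det Z[I|J]$ is the total weight of the families of vertex-disjoint paths joining the sources in $I$ to the sinks in $J$ in order. One such family always exists: its $a$th path runs along row $i_a$ to column $j_a$ and then upward. So $Z$ is TP.

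For an initial minor with corner $(i,j)$, this family is the only one, since its paths are forced one after another, starting with the shortest. It fills the rectangle $[1,i]\times[1,j]$, where the product of the weights telescopes to $\tau_{ij}$. This proves existence. For uniqueness, note that $\tau_{ij}$ equals $\tau_{i-1,j-1}z_{ij}$ plus a polynomial in the other entries of that rectangle, so the entries are determined successively.

A path is a union of at most $q$ vertical runs of vertices, and also of at most $p$ horizontal runs. The weight of a run telescopes to a product of four factors $\tau^{\pm1}$. A family has at most $m$ paths, so its weight is a product of at most $4m^2$ such factors. The error bound follows by summing positive terms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We first move the cut by one place. Number the elements $1,\dots,N$, and identify $N+1$ with $1$. For $0\le a\le q$, the old and new charts are
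\begin{align*}
f(a,c)&=\Delta\bigl([1,a]\cup[c-q+a+1,c]\bigr),&& q\le c\le N,\\
f'(a,c)&=\Delta\bigl([2,a+1]\cup[c-q+a+1,c]\bigr),&& q+1\le c\le N+1.
\end{align*}
The boundary values of $f'$ are copied:
\begin{gather*}
f'(a,q+1)=f'(q,c)=f(0,q+1),\\
f'(0,c)=f(0,c)\quad(c\le N),\qquad f'(a,N+1)=f(a+1,N)\quad(a<q).
\end{gather*}
For $0<a<q$ and $q+2\le c\le N$, put $x=c-q+a$ and $S=[2,a]\cup[x+1,c-1]$, and abbreviate $\Delta(S\cup\{u,v\})$ to $\langle u,v\rangle$. Since $1<a+1<x<c$, the three-term Pl\"ucker relation reads
\[
\langle1,x\rangle\langle a+1,c\rangle=\langle1,a+1\rangle\langle x,c\rangle+\langle1,c\rangle\langle a+1,x\rangle .
\]
In terms of the charts, this is
\[
f'(a,c)=\frac{f(a+1,c-1)\,f'(a-1,c)+f(a,c)\,f'(a,c-1)}{f(a,c-1)} .
\]
The recurrence computes $f'$ in $O(q(N-q))$ operations. It is linear in $f'$ with positive coefficients, so each new value has error at most $3\mu$ plus the larger error of its two predecessors. Relative to the configuration defined by the input $f$, the computed $f'$ therefore has entrywise error at most $3N\mu$. By Lemma \ref{l1}, moving the cut adds $O(N^3\mu)$ to the global error.

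To form $\Delta_{X,P}$, go once around the circle. If the first element belongs to $X$, discard the values with $a=0$; the rest are the chart of the restriction fixing that element. Otherwise move the element to the last place. If it does not belong to $P$, then discard the values with the largest $c$; the rest are the chart of the restriction omitting it. Discarding values does not increase the global error. If the rank becomes zero or equal to the number of remaining elements, the chart is a single number and needs no further work.

At most $N$ further moves bring the cut to the required position. Altogether there are at most $2N$ moves, which gives the stated cost and error.
\end{proof}

\end{document}
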